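# Row structure and spacing of CO blobs in a model ocular dominance column of arbitrary width

Claude

*Autonomous unpublished manuscript*

## Abstract

In Oster's laminar model of V1, cytochrome oxidase (CO) blobs arise from Hebbian competition between two pathways inside an ocular dominance (OD) column. We ask whether the blobs split into several rows when the column is widened, and how their spacing responds. We treat one straight column with sharp borders, and isotropic lateral interactions whose Fourier transform is smooth, decaying and single-peaked. We prove that at every width the fastest growing mode is symmetric about the midline and has one sign across the column, so that a second row never appears in it.

Under a further concavity condition, satisfied by all pattern-forming differences of Gaussians or of exponentials, the selected wavelength is unique. It decreases strictly with column width, from the quasi-one-dimensional value to the planar one. An explicit criterion determines whether narrow columns carry a continuous band instead of blobs. For weak coupling, small generic perturbations of the balanced state, and a periodic column containing a whole number of wavelengths, the row survives saturation of the weights.

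## 1 Introduction

The CO blobs of macaque V1 lie in rows along the centers of the OD columns [2]. The columns themselves differ considerably between animals, with mean widths ranging from about 400 to 670 μm [3]. A developmental account of the blobs should therefore explain how their arrangement depends on the width available to them.

Oster [1] proposed a two-layer model in which layer 2/3 first inherits an OD map from layer 4C. Koniocellular (K) afferents then compete with vertical magnocellular (M) projections inside each column, and the territory won by the K pathway forms the blobs. The competition is governed by a Mexican hat convolution restricted to the columns of one eye. Oster regards a column as a thin line and estimates the blob spacing from the Fourier transform of the kernel along that line. This idealization assumes that there is a single row, and it removes the width from the problem. A column several wavelengths wide has room for many rows, and the isotropic kernel prefers no direction.

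In this paper we solve the selection problem for a straight, sharply bordered column of any width. For a kernel with a single-peaked transform, the fastest mode has a positive, symmetric cross-section (Theorem 1). Under an additional concavity condition, its wavelength is unique and, when finite, strictly decreasing in the width (Theorem 2). Wider columns therefore have more closely spaced blobs. We then follow this mode through saturation at weak coupling (Theorem 3), and consider distant columns of the same eye (Proposition 4).

The kernel changes sign, so the Perron–Frobenius theorem is unavailable. Indeed, at any fixed wavenumber below the planar optimum, the leading cross-section does change sign in wide columns. Positivity holds because the wavenumber has been optimized. We show that optimality constrains each zero of the Fourier transform of the cross-section, and that these constraints turn an identity for the cross-section into a sum of squares. Optimality also allows the first-order perturbation equation to be solved in closed form, which gives the dependence on width.

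The learning rule goes back to Miller, Keller and Stryker [4]. Other models of the alignment of blobs and columns are due to Nakagama and Tanaka [5] and to Bressloff and Oster [6], the latter with a prescribed blob array. The tendency of rolls to lie across a channel is familiar from convection [7, 8]. The closest rigorous results we know concern plate buckling in rectangles, strips and cylinders [9, 10], where the cross-section obeys a fourth-order differential equation. We know of no corresponding result for a general class of nonlocal kernels.

Several of our tools have antecedents, although we prove the versions we need. Reality of the Fourier zeros of a simple extreme eigenfunction is classical for Toeplitz matrices [11], and was proved for convolution operators by Connes and van Suijlekom [12]. Trench [13] bounded multiplicities using the shape of the symbol. Our relation at the zeros is modeled on the electrostatics of orthogonal polynomials [14]. The family of operators (2.4) also occurs in the theory of the Bose gas, where its Fredholm determinant satisfies an integrable equation [15, 16].

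## 2 Developmental model

### 2.1 Competition within a column

Let $\Sigma=\{(x,y):|x|<a\}$ be a left-eye column, and let $k$ and $m$ be the densities of its K and M afferents. We take the OD borders to be sharp and the right-eye K input to have been eliminated. As in the simulations of normal development in [1], we omit opposite-eye correlations and the terms due to lateral interactions in layer 4C. Other left-eye columns are omitted until section 3.4. The equations of [1, section 3.2.2] become

$$
\partial_t k=(1+\varepsilon\mathcal H)(C_Sk+B_Sm)-\eta,\qquad 
\partial_t m=(1+\varepsilon\mathcal H)(B_Sk+C_Sm)-\eta ,
$$

where $\mathcal Hu(\mathbf r)=\int_\Sigma H(\mathbf r-\mathbf r')u(\mathbf r')\,d\mathbf r'$. Here $C_S>B_S$ are input correlations and $\varepsilon>0$ is the lateral coupling. The subtractive term $\eta$ conserves $k+m$, which we take to be uniform. Setting $u=(k-m)/(k+m)$ and rescaling time gives

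$$
\partial_tu=u+\varepsilon\mathcal Hu,\qquad -1\le u\le1. \tag{2.1}
$$

The right-hand side is replaced by zero wherever it would carry $u$ out of $[-1,1]$. Blobs are the regions in which $u$ reaches $1$.

### 2.2 Lateral interactions

Let $H$ be real, radial and integrable, with Fourier transform $h(|\mathbf p|^2)$. We always assume that $h\in C^2[0,\infty)$ and that $h,h',h''$ are $O(s^{-3/2})$ as $s\to\infty$. We use two conditions on its shape.

**(H1)** There is $s_c=p_c^2>0$ such that $h'>0$ on $[0,s_c)$ and $h'<0$ on $(s_c,\infty)$.

**(H2)** $h$ is concave on $[0,s_c]$.

The two kernels named in [1] are, with $A>0$, $0<\beta<1$ and $\sigma_E<\sigma_I$,

$$
H=A\big(e^{-r^2/2\sigma_E^2}-\beta e^{-r^2/2\sigma_I^2}\big), \tag{2.2}
$$

$$
H=A\big(e^{-r/\sigma_E}-\beta e^{-r/\sigma_I}\big). \tag{2.3}
$$

For these, $h'(s)$ equals, respectively,

$$
\pi Ae^{-\sigma_E^2s/2}\Big[\beta\sigma_I^4e^{-(\sigma_I^2-\sigma_E^2)s/2}-\sigma_E^4\Big],\qquad
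\frac{3\pi A}{(1+\sigma_E^2s)^{5/2}}\Big[\beta\sigma_I^4\Big(\frac{1+\sigma_E^2s}{1+\sigma_I^2s}\Big)^{5/2}-\sigma_E^4\Big].
$$

Each is a positive decreasing factor times a strictly decreasing bracket that is eventually negative. Hence (H1) and (H2) both hold exactly when $\beta\sigma_I^4>\sigma_E^4$, that is, whenever the kernel selects a nonzero wavenumber in the plane.

### 2.3 Mathematical formulation

On modes $f(x)e^{iqy}$, with $s=q^2$, the operator $\mathcal H$ acts as

$$
T_sf(x)=\int_{-a}^aH_s(x-x')f(x')\,dx',\qquad H_s(x)=\frac1{2\pi}\int_{\mathbb R} h(\xi^2+s)e^{i\xi x}d\xi . \tag{2.4}
$$

This is a compact self-adjoint operator on $L^2(-a,a)$ with a $C^1$ kernel. Let $\lambda=\lambda(s,a)$ be the top of its spectrum.

The symbol is positive for $|\xi|\ge p_c$, so a sufficiently high derivative of a smooth bump function has a positive Rayleigh quotient. Thus $\lambda>0$ is an eigenvalue of finite multiplicity, with eigenfunctions in $C^1[-a,a]$. The corresponding growth rate in (2.1) is $1+\varepsilon\lambda$. By (H1), $\lambda$ decreases strictly for $s\ge s_c$, so its maximum is attained in $[0,s_c]$.

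The quasi-one-dimensional approximation of [1] maximizes instead

$$
\Lambda(s)=H_s(0)=\frac1{2\pi}\int_{\mathbb R} h(\xi^2+s)\,d\xi ,
$$

which is the Fourier transform of $H$ along a line.

## 3 Analysis of model

### 3.1 Development of a single row

**Theorem 1.** *Assume (H1). Let $a>0$, and let $s=q^2$ be any local maximum point of $\lambda(\cdot,a)$ on $[0,\infty)$. Then $\lambda(s,a)$ is a simple eigenvalue of $T_s$. Its eigenfunction $f$ is even and can be normalized so that*

$$
f(x)>f(a)>0\qquad(|x|<a).
$$

*Moreover, $q<p_c$ and $\Lambda'(q^2)<0$.*

When $q>0$, the positive regions of the mode $f(x)\cos qy$ therefore form one row, centered on the midline.

#### 3.1.1 Simplicity and symmetry

Let $PW$ be the Paley–Wiener space of Fourier transforms of functions in $L^2(-a,a)$. Its elements are entire and tend to zero along the real axis. It is closed under differentiation, and under division by $\xi-z$ at a zero $z$. For fixed $s$ and $a$, put

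$$
\mathcal E(U,V)=\int_{\mathbb R}\big[\lambda-h(\xi^2+s)\big]U\overline V\,d\xi,\qquad d\mu=h'(\xi^2+s)\,d\xi,\qquad c=s_c-s ,
$$

and write $\mathcal E(U)=\mathcal E(U,U)$. The form $\mathcal E$ is nonnegative on $PW$. Its null space $E$ consists of the transforms $F$ of the leading eigenfunctions $f$, and $\mathcal E(F,V)=0$ for $F\in E$, $V\in PW$. Integration by parts gives

$$
2\int\xi\,U\overline V\,d\mu=\mathcal E(U',V)+\mathcal E(U,V'),\qquad U,V\in PW. \tag{3.1}
$$

Condition (H1) gives the sign rule

$$
\int\varphi\,d\mu>0\quad\text{if $\varphi$ is $\mu$-integrable and has the sign of $c-\xi^2$ a.e.} \tag{3.2}
$$

We record two consequences. First, suppose that $F\in E$ has a real zero $z$, and let $G=F/(\xi-z)$. Then $F'=G+(\xi-z)G'$ and $\mathcal E((\xi-z)G',G)=\mathcal E(G',F)=0$. Taking $U=F$ and $V=G$ in (3.1) yields

$$
2\int\xi(\xi-z)|G|^2d\mu=\mathcal E(G). \tag{3.3}
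$$

Second, for nonzero $G\in PW$,

$$
\int\xi^2|G|^2d\mu=0\quad\Longrightarrow\quad\int|G|^2d\mu>0. \tag{3.4}
$$

Indeed, the premise requires $\mu$ to take both signs, so $c>0$, and we can apply (3.2) to $(c-\xi^2)|G|^2$.

Call $s$ **descending** if some $F\in E$ satisfies

$$
F(0)\ne0,\qquad\int|F|^2d\mu\le0 . \tag{3.5}
$$

The integral equals $2\pi\langle(\partial_sT_s)f,f\rangle$.

**Lemma 1.** *(a) If $\lambda(s_n)\le\lambda(s)$ along a sequence $s_n\to s$ with $s_n>s$, then $s$ is descending.*

*(b) If $s$ is descending, then $\dim E=1$. The eigenfunction $f$ can be taken real and even, $f(a)\neq0$, and all zeros of $F$ are real and simple.*

*Proof.* (a) Every normalized leading eigenfunction satisfies $\langle T_{s_n}f,f\rangle\le\lambda(s)=\langle T_sf,f\rangle$. Hence $\int|F|^2d\mu\le0$ throughout $E$. If $F(0)=0$, then (3.3) with $z=0$ gives $\mathcal E(F/\xi)\le0$, so $F/\xi\in E$. After finitely many divisions we obtain (3.5).

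(b) Let $F$ satisfy (3.5). If $U\in E$ vanishes at $0$, we can write $U/\xi=\gamma F+\xi R$ with $R\in PW$. Then

$$
\mathcal E(U/\xi)=\gamma\,\mathcal E(F,U/\xi)+\mathcal E(R,U)=0,
$$

so $U/\xi\in E$. Let $\xi^nG$, with $G(0)\ne0$, have the highest order of vanishing at $0$ among nonzero elements of $E$. It follows that $G,\xi G,\dots,\xi^nG$ is a basis of $E$. By (3.3),

$$
\int\xi^{2i}|G|^2d\mu=0\qquad(1\le i\le n).
$$

If $n\ge2$, this contradicts (3.4) applied to $\xi G$. If $n=1$, then $\xi G$ spans the reflection-invariant space $\{U\in E:U(0)=0\}$, so $|G|$ is even. Writing $F=(\alpha+\alpha'\xi)G$ with $\alpha\ne0$, we get from (3.4)

$$
\int|F|^2d\mu=|\alpha|^2\int|G|^2d\mu>0,
$$

contrary to (3.5). Thus $\dim E=1$. The eigenfunction can be taken real and of definite parity, and it is even because $F(0)\ne0$.

If $f(a)=0$, then $\xi F$ and $\xi F'=(\xi F)'-F$ belong to $PW$. Equation (3.1) gives

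$$
2\int\xi^2F^2d\mu=\mathcal E((\xi F)',F)+\mathcal E(F,\xi F')=0,
$$

and (3.4) again contradicts (3.5).

If $F$ had a nonreal zero $z$, then $F\cdot(\xi-\bar z)/(\xi-z)$ would have the same modulus as $F$ on $\mathbb R$, and so would lie in $E$. If $F$ had a multiple real zero $z$, then $\mathcal E(F/(\xi-z))=\mathcal E(F,F/(\xi-z)^2)=0$. Either possibility contradicts $\dim E=1$. ∎

#### 3.1.2 Zeros of the transform

Let $s$ be descending. Since $F$ is even, of exponential type and not a polynomial, Hadamard's theorem gives

$$
F(\xi)=F(0)\prod_{j=1}^\infty\big(1-\xi^2/z_j^2\big),\qquad0<z_1<z_2<\cdots. \tag{3.6}
$$

**Lemma 2.** *If $s$ is descending, then $z_1^2>c$, and for every $j$*

$$
\int\frac{F^2}{\xi^2-z_j^2}\,d\mu>0,\qquad \kappa_j:=-\frac{F''(z_j)}{F'(z_j)}-\frac2{z_j}>0 . \tag{3.7}
$$

*Proof.* Fix $z=z_j$ and set

$$
G=\frac F{\xi-z},\qquad L=\frac F{\xi^2-z^2},\qquad M_n=\int\xi^{2n}L^2d\mu\quad(n=0,1,2).
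$$

Both $L$ and $\mu$ are even, and $G\notin E$. Thus (3.3) and (3.5) read

$$
\mathcal E(G)=2(M_2-z^2M_1)>0,\qquad M_2-2z^2M_1+z^4M_0\le0 . \tag{3.8}
$$

Together they imply

$$
M_1-z^2M_0>0, \tag{3.9}
$$

which is the first inequality in (3.7).

Next write $G'=\frac{G'(z)}{G(z)}G+(\xi-z)R$ with $R\in PW$. Since $\mathcal E((\xi-z)R,G)=\mathcal E(R,F)=0$, equation (3.1) with $U=V=G$ gives

$$
4zM_1=2\frac{G'(z)}{G(z)}\,\mathcal E(G)=\frac{F''(z)}{F'(z)}\,\mathcal E(G). \tag{3.10}
$$

Consider $j=1$. By (3.6), $L'(z)/L(z)<0$, so $G'(z)/G(z)<1/(2z)$. Then (3.10) gives $4z^2M_1<\mathcal E(G)$, or $M_2>3z^2M_1$. The second part of (3.8) now gives $M_1+z^2M_0<0$, and comparison with (3.9) shows that $M_0<0$. Finally, (3.2) and (3.9) give $cM_0>M_1>z^2M_0$. Hence $c<z_1^2$.

For general $j$, (3.8) and (3.10) give

$$
\kappa_j\,\mathcal E(G)=-4M_2/z,
$$

so it remains to show that $M_2<0$. If $c\le0$, this holds because $\mu$ is negative. If $c>0$, put $\theta=c^2/(z^2-c)$, which is positive. Then

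$$
\xi^4+\theta(\xi^2-z^2)=(\xi^2-c)(\xi^2+c+\theta).
$$

Multiplying by $L^2$ and using (3.2) gives $M_2+\theta(M_1-z^2M_0)<0$. By (3.9), $M_2<0$. ∎

#### 3.1.3 Positivity across the column

**Lemma 3.** *If $s$ is descending, then for $0\le x\le a$*

$$
(a^2-x^2)f(x)^2-2\int_x^a\tau f(\tau)^2d\tau=2\sum_{j}\kappa_jz_j\left|\int_x^af(\tau)e^{iz_j\tau}d\tau\right|^2. \tag{3.11}
$$

*Consequently, after a choice of sign, $f(x)>f(a)>0$ for $|x|<a$.*

*Proof.* Let $\Phi=\xi F$ and $\Psi=\Phi''+a^2\Phi$. Integration by parts gives

$$
\Phi=2f(a)\sin a\xi-\int_{-a}^af'(x)\sin\xi x\,dx,\qquad\Psi=-\int_{-a}^a(a^2-x^2)f'(x)\sin\xi x\,dx .
$$

By the Riemann–Lebesgue lemma, both integrals are $o(e^{a|\mathrm{Im}\,\xi|})$ as $|\xi|\to\infty$ in $\mathbb C$. On the circles $|\xi|=(n+\frac12)\pi/a$, the modulus $|\sin a\xi|$ is at least a fixed multiple of $e^{a|\mathrm{Im}\,\xi|}$. Since $f(a)\ne0$, the ratio $\Psi/\Phi$ tends to zero uniformly on these circles.

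This ratio is regular at $0$ and has residues $\mp\kappa_j$ at $\pm z_j$. The residue theorem therefore yields

$$
\frac{\Psi(\xi)}{\Phi(\xi)}=\sum_j\frac{2\kappa_jz_j}{z_j^2-\xi^2}. \tag{3.12}
$$

Setting $\xi=0$ shows that the positive series $\sum\kappa_j/z_j$ converges.

On $[-a,a]$ define

$$
P(x)=-\int_x^a(a^2-\tau^2)f'(\tau)\,d\tau,\qquad v_j(x)=\int_x^a\sin\big(z_j(\tau-x)\big)f(\tau)\,d\tau .
$$

The transform of $P$ is $\Psi/\xi$. We have $v_j''+z_j^2v_j=z_jf$, and $v_j,v_j'$ vanish at both endpoints because $F(\pm z_j)=0$. Hence the transform of $v_j$ is $z_jF/(z_j^2-\xi^2)$. One integration by parts gives $\|v_j\|_\infty\le C/z_j$. Thus $2\sum\kappa_jv_j$ converges uniformly, and by (3.12) its sum is $P$.

Apply to this expansion the functional

$$
v\longmapsto f(x)v(x)+\int_x^af'v\,d\tau .
$$

It is continuous in the uniform norm, and it equals $-\int_x^afv'\,d\tau$ when $v\in C^1$ and $v(a)=0$. Its value on $P$ is half the left side of (3.11). Its value on $v_j$ is

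$$
z_j\int_x^a\!\!\int_\tau^af(\tau)f(\tau')\cos\big(z_j(\tau'-\tau)\big)\,d\tau'd\tau=\frac{z_j}2\left|\int_x^afe^{iz_j\tau}d\tau\right|^2 .
$$

This proves (3.11).

Now put $N(x)=2(a^2-x^2)^{-1}\int_x^a\tau f^2d\tau$ for $0\le x<a$. By (3.11) and Lemma 2, $f^2\ge N$. The inequality is strict near $a$, since $f(a)\neq0$. Also

$$
N'=\frac{2x}{a^2-x^2}(N-f^2),\qquad N(a-)=f(a)^2.
$$

Hence $f(x)^2\ge N(x)>f(a)^2>0$ on $[0,a)$. Since $f$ is continuous and even, the conclusion follows. ∎

*Proof of Theorem 1.* A local maximum point is descending by Lemma 1(a), so Lemmas 1(b) and 3 give the statements about $f$. If $s>0$, then $\int F^2d\mu=2\pi\partial_s\lambda=0$, which forces $c>0$. Thus $q<p_c$ in all cases, and $0<c<z_1^2$.

By (3.6), the even function $\varphi=F^2/(z_1^2-\xi^2)$ is positive and strictly decreasing on $[0,z_1)$, and nonpositive beyond $z_1$. So (3.2) applies to $\varphi-\varphi(\sqrt c)$. Together with (3.7), it gives

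$$
2\pi\varphi(\sqrt c)\,\Lambda'(s)=\varphi(\sqrt c)\int d\mu<\int\varphi\,d\mu<0 .\qquad∎
$$

### 3.2 Dependence of blob spacing on column width

**Theorem 2.** *Assume (H1) and (H2).*

*(i) For each $a>0$, $\lambda(\cdot,a)$ has a unique maximum point $q_*(a)^2$. It increases strictly before this point and decreases strictly after it. The function $\Lambda$ also has a unique maximum point $q_0^2$.*

*(ii) The function $q_*\ge0$ is continuous. There is a finite $a_c\ge0$ such that $q_*=0$ for $0<a\le a_c$, while $q_*>0$ and $dq_*/da>0$ for $a>a_c$.*

*(iii) $q_*(a)\to q_0$ as $a\to0$, and $q_*(a)\to p_c$ as $a\to\infty$.*

*(iv) $a_c=0$ if and only if $\Lambda'(0)\ge0$.*

Thus for $a>a_c$ the blob spacing $\ell(a)=2\pi/q_*(a)$ decreases strictly, and takes every value between $2\pi/p_c$ and $2\pi/q_0$. The latter is infinite if $q_0=0$. For $a\le a_c$, the fastest mode is a band that is uniform along the column.

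#### 3.2.1 Perturbation about a critical wavenumber

Rescale the interval to $[-1,1]$, so that the kernel becomes $aH_s(a(x-x'))$. This kernel and its $s$-derivative are $C^1$ in $(s,a)$ in the uniform norm. (At $s=0$, extend $h$ slightly as a $C^2$ function.) Near any point where $\lambda$ is simple, $\lambda$ and its eigenfunction are therefore $C^1$ in the parameters, the latter in the uniform norm. With $\|f\|_2=1$, the derivative $\partial_s\lambda=\frac1{2\pi}\int F^2d\mu$ is also $C^1$.

**Lemma 4.** *If $s$ is descending and $\partial_s\lambda=0$, then $\partial_a\partial_s\lambda>0$. Under (H2), also $\partial_s^2\lambda<0$.*

*Proof.* Take $f>0$ and define

$$
g(x)=-\frac12\int_x^a\tau f(\tau)\,d\tau .
$$

This function is even, negative on $(-a,a)$ and zero at $\pm a$. Its transform is $\hat g=F'/(2\xi)$. We claim that

$$
\mathcal E(\hat g,V)=\int F\overline V\,d\mu\qquad(V\in PW). \tag{3.13}
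$$

For $V=F$ both sides vanish. If $V(0)=0$, write $V=\xi R$. By (3.1), the right side is then $\frac12\mathcal E(F',R)=\mathcal E(\hat g,V)$. These two cases span $PW$, because $F(0)\ne0$.

Equation (3.13) says that $(\lambda-T_s)g=(\partial_sT_s)f$. Differentiating the eigenvalue equation shows that $\partial_sf$ solves the same equation. Since $\partial_sf$ is orthogonal to $f$,

$$
\partial_sf=g+bf,\qquad b=-\langle g,f\rangle>0 . \tag{3.14}
$$

Differentiating the rescaled kernel in $a$ and returning to the original variables gives

$$
\begin{aligned}
a\,\partial_a\lambda&=\iint\big[H_s(x-x')+(x-x')H_s'(x-x')\big]f(x)f(x')\,dx\,dx'\\
&=\lambda+2\lambda\int_{-a}^a xff'\,dx=2a\lambda f(a)^2 .
\end{aligned}
$$

This holds for all nearby $s$. Differentiating in $s$, and using (3.14) and $g(a)=0$, we obtain

$$
\partial_a\partial_s\lambda=4b\lambda f(a)^2>0.
$$

Finally, let $\omega(\xi)=h'(\xi^2+s)F(\xi)^2$. By (3.14) and $\int F^2d\mu=0$,

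$$
2\pi\,\partial_s^2\lambda=\int\Big(h''F^2+\frac{h'FF'}{\xi}\Big)d\xi=\int\frac{\omega'(\xi)}{2\xi}\,d\xi=\frac12\int\frac{\omega(\xi)-\omega(0)}{\xi^2}\,d\xi , \tag{3.15}
$$

where $h'$ and $h''$ are evaluated at $\xi^2+s$. The condition $\partial_s\lambda=0$ forces $c>0$, so $\omega(0)>0$. Positivity of $f$ gives $F^2\le F(0)^2$. By (H2) we then have $\omega\le\omega(0)$ for $\xi^2\le c$, while $\omega\le0$ for $\xi^2>c$. Hence (3.15) is negative. ∎

#### 3.2.2 Proof of Theorem 2

*Uniqueness.* Fix $a$, and let $S$ be the set of descending values of $s$. It contains $s_c$ by Lemma 1(a).

The set $S$ is closed. Indeed, if $s_n\in S$ and $s_n\to s$, the normalized positive eigenfunctions $f_n=\lambda(s_n)^{-1}T_{s_n}f_n$ have a uniformly convergent subsequence. The limit is a nonnegative leading eigenfunction, and it satisfies (3.5).

At a point of $S$, either $\partial_s\lambda<0$, or else $\partial_s\lambda=0$ and $\partial_s^2\lambda<0$. In both cases $\partial_s\lambda<0$ on an interval immediately to the right, and this interval lies in $S$ by Lemma 1(a). Therefore $S=[s_*,\infty)$ for some $s_*\geq0$.

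A zero of $\partial_s\lambda$ beyond $s_*$ would make $\partial_s\lambda$ positive just to its left, which is impossible in $S$. So $\lambda$ decreases strictly on $S$. If $s_1<s_2\le s_*$ and $\lambda(s_1)\ge\lambda(s_2)$, then the maximum of $\lambda$ over $[s_1,s_2]$ is attained at a point below $s_2$. That point lies in $S$ by Lemma 1(a), a contradiction. So $\lambda$ increases strictly on $[0,s_*]$, and $q_*^2=s_*$.

The last two equalities in (3.15), with $F$ replaced by $1$, show that $\Lambda''<0$ on $[0,s_c]$. Also $\Lambda'<0$ on $[s_c,\infty)$ and $\Lambda(s_c)>0$. Hence $\Lambda$ has a unique maximum point, at which it is positive. This proves (i).

*Monotonicity.* The function $s_*(a)$ is continuous, because it is the unique maximizer of a jointly continuous function over $[0,s_c]$. Wherever $s_*>0$, Lemma 4 and the implicit function theorem give

$$
\frac{ds_*}{da}=-\frac{\partial_a\partial_s\lambda}{\partial_s^2\lambda}>0 .
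$$

The set $\{a:s_*>0\}$ is therefore either empty or an interval $(a_c,\infty)$. Case II below shows that it is not empty.

*Case I: narrow columns.* As $a\to0$, the rescaled operator $T_s/(2a)$ converges in norm to $\Lambda(s)$ times the projection onto constants. The convergence is uniform on $[0,s_c]$, and it also holds for the $s$-derivative. Thus $\lambda/(2a)\to\max(\Lambda,0)$ uniformly, and $q_*\to q_0$.

If $\Lambda'(0)\ge0$, Theorem 1 excludes $q_*=0$ at every width, so $a_c=0$. If $\Lambda'(0)<0$, then $q_0=0$ and $\Lambda(0)>0$. For small $a$, the eigenvalue $\lambda(0,a)$ is then simple, and $\partial_s\lambda(0,a)/(2a)\to\Lambda'(0)<0$. Hence $0\in S$ for small $a$, and $a_c>0$.

*Case II: wide columns.* Trial functions $a^{-1/2}\phi(x/a)$ show that $\lambda(s_c,a)\to h(s_c)=\max h$ as $a\to\infty$. The same is then true of $\lambda(s_*,a)$.

Let $c_\infty\ge0$ be the limit of the nonincreasing function $s_c-s_*(a)$. Since $h$ has a unique positive maximum and vanishes at infinity, the even probability measures $F^2d\xi/2\pi$ converge weakly to $\frac12(\delta_{\sqrt{c_\infty}}+\delta_{-\sqrt{c_\infty}})$. Their characteristic functions are $f*f$, which is nonnegative by Theorem 1. So the limit $\cos(\sqrt{c_\infty}\,x)$ is nonnegative for all $x$, and $c_\infty=0$. ∎

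At a fixed $q<p_c$, the same concentration argument applies with the limit $\cos(\sqrt{p_c^2-q^2}\,x)$, using trial functions modulated at that frequency. Every real leading eigenfunction must then change sign once $a$ is large, as stated in the introduction.

### 3.3 Saturation of the weights

We now impose the bounds in (2.1). They can only reduce the distance between two trajectories at a given point. Picard iteration therefore gives unique solutions in $L^\infty$, and the distance between two solutions grows at most like $e^{(1+\varepsilon\|H\|_1)t}$.

**Theorem 3.** *Assume (H1), (H2), $\nabla H\in L^1$ and $a>a_c$. Let the column be periodic in $y$, with period a multiple of $\ell(a)$, and let $f$ be the positive cross-section at $q_*$. There is $\varepsilon_0>0$ such that the following holds for $0<\varepsilon<\varepsilon_0$.*

*Let $v$ be real, bounded and not orthogonal to $f(x)e^{iq_*y}$. Then there is $y_0$ such that, for every $\delta\in(0,1)$ and all sufficiently small $\rho>0$, the solution of (2.1) with $u(0)=\rho v$ satisfies*

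$$
u(x,y,t)=\operatorname{sign}\cos q_*(y-y_0)\quad\text{wherever }|\cos q_*(y-y_0)|\ge\delta ,
$$

*for all sufficiently large $t$.*

*Proof.* Set

$$
\gamma=\frac{f(a)}{2\max f},\qquad C_1=\frac{\pi\|\nabla H\|_1}{2q_*},\qquad\varepsilon_0=\min\Big\{\frac{\gamma}{2C_1},\frac1{4\|H\|_1}\Big\}.
$$

Theorem 1 ensures that $\gamma>0$.

On the periodic column, $\mathcal H$ has a bounded kernel, since $\|H_s\|_\infty=O((1+s)^{-1})$. By Theorems 1 and 2, its leading eigenspace is spanned by $f\cos q_*y$ and $f\sin q_*y$. The rest of its spectrum lies below some $\lambda_2\in(0,\lambda)$. Translate $y$ so that the projection of $v$ onto this eigenspace is $\alpha f\cos q_*y$ with $\alpha>0$.

For the remainder $v_\perp$, write

$$
e^{\varepsilon t\mathcal H}v_\perp=v_\perp+\varepsilon\int_0^t\mathcal He^{\varepsilon t'\mathcal H}v_\perp\,dt'.
$$

Since $\mathcal H$ maps $L^2$ boundedly into $L^\infty$, the unconstrained solution is

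$$
\rho\alpha e^{(1+\varepsilon\lambda)t}f\cos q_*y+O\big(\rho e^{(1+\varepsilon\lambda_2)t}\big)
$$

in the uniform norm. Let $t_0$ be the time at which the first term has maximum $1/2$. As $\rho\to0$, the error tends to zero uniformly on $[0,t_0]$. For small $\rho$, the bounds are therefore inactive up to $t_0$.

Let $u^0$ be the constrained solution that starts at $t_0$ from $f\cos q_*y/(2\max f)$. By uniqueness, it remains odd under reflection in each nodal line of $\cos q_*y$. Hence $\mathcal Hu^0$ vanishes on these lines. Its Lipschitz constant is at most $\|\nabla H\|_1$, so

$$
|\mathcal Hu^0|\le C_1d(y),\qquad d(y)=|\cos q_*y| .
$$

The function $w=u^0\operatorname{sign}\cos q_*y$ starts at or above $\gamma d$, and satisfies $\partial_tw\ge w-\gamma d/2$ until it saturates. Thus $w=1$ on $\{d\ge\delta\}$ at time $t_0+\log(2/\gamma\delta)$.

The elapsed time is independent of $\rho$. By continuous dependence, $u\operatorname{sign}\cos q_*y\ge1/2$ on $\{d\ge\delta\}$ at that time if $\rho$ is small. Since $|\varepsilon\mathcal Hu|\le1/4$, this quantity then rises to $1$ at a rate of at least $1/4$ and stays there. ∎

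### 3.4 Interactions between same-eye columns

Now let the left-eye territory consist of the strips $|x-nX|<a$, $n\in\mathbb Z$. Modes with a phase difference $\theta\in[0,2\pi]$ between successive strips are governed by the operator $T_{s,\theta}$ on $L^2(-a,a)$ with kernel $\sum_ne^{in\theta}H_s(x-x'+nX)$.

**Proposition 4.** *Let $H$ be the kernel (2.2) with $\beta\sigma_I^4>\sigma_E^4$, and fix $a>a_c$. As $X\to\infty$, every pair $(s,\theta)$ maximizing the leading eigenvalue of $T_{s,\theta}$ tends to $(q_*(a)^2,\pi)$. The corresponding normalized eigenfunctions tend uniformly to $f$, up to a constant phase.*

Widely separated columns thus retain the single-column mode, with successive rows staggered by half a period.

*Proof.* Let $D=X-2a$ and $\nu=e^{-D^2/2\sigma_I^2}$. We have

$$
H_s(x)=\sqrt{2\pi}A\big(\sigma_Ee^{-\sigma_E^2s/2-x^2/2\sigma_E^2}-\beta\sigma_Ie^{-\sigma_I^2s/2-x^2/2\sigma_I^2}\big).
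$$

The terms with $n\ne0$ sum to $O(\nu)$, and those with $|n|\ge2$ to $O(\nu^2)$, uniformly in $s$ and $\theta$. Theorems 1 and 2 then give the convergence of $s$ and of the eigenfunction.

For $s$ near $q_*^2$, let $f_s$ be the normalized leading eigenfunction of $T_s$. The leading eigenvalue of $T_{s,\theta}$ is

$$
\lambda(s)+2J(s)\cos\theta+O(\nu^2),\qquad J(s)=\iint H_s(x-x'+X)f_s(x)f_s(x')\,dx\,dx' .
$$

By Theorem 1 and continuity, $f_s$ is bounded below by a positive constant. For large $D$, we have $H_s(x)\le-Ce^{-x^2/2\sigma_I^2}$ on $x\ge D$, with $C>0$. Retaining only the triangle $x-x'+X\le D+1/D$ gives $J\le-C'\nu/D^2$ with $C'>0$. Comparing a maximizing $\theta$ with $\pi$ at the same $s$ yields $1+\cos\theta=O(\nu D^2)\to0$. ∎

## 4 Numerical examples

For both kernels (2.2) and (2.3), $\Lambda'(0)$ is a positive multiple of $\beta\sigma_I^3-\sigma_E^3$. Theorem 2 therefore divides the pattern-forming range into two regimes.

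- If $\beta\ge(\sigma_E/\sigma_I)^3$, the fastest mode is a row of blobs at every width.
- If $(\sigma_E/\sigma_I)^4<\beta<(\sigma_E/\sigma_I)^3$, it is a continuous band up to a single critical width, and a row of blobs beyond it. The spacing diverges at the transition.

For the difference of Gaussians in the first regime,

$$
q_0^2=\frac{2}{\sigma_I^2-\sigma_E^2}\log\frac{\beta\sigma_I^3}{\sigma_E^3},\qquad p_c^2=\frac{2}{\sigma_I^2-\sigma_E^2}\log\frac{\beta\sigma_I^4}{\sigma_E^4}.
$$

When excitation and inhibition balance, so that $\beta\sigma_I^2=\sigma_E^2$, we get $p_c=\sqrt2\,q_0$. The spacing then contracts by exactly $\sqrt2$ between the narrow and wide limits, whatever the two space constants.

Evaluating these formulas for the layer 2/3 kernels of [1], both with $\beta=1/2$, gives the following spacings in model units.

| Kernel in [1] | $\sigma_E$ | $\sigma_I$ | Narrow limit $2\pi/q_0$ | Wide limit $2\pi/p_c$ |
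|---|---|---|---|---|
| Figure 7 | 0.50 | 0.780 | 3.32 | 2.55 |
| Figure 9 | 0.42 | 0.653 | 2.80 | 2.15 |

For these kernels, the quasi-one-dimensional estimate exceeds the selected wavelength at every width, and the excess approaches about 30% in wide columns. The simulations in [1] use graded borders and slightly unbalanced initial weights, so these values are not predictions for those particular runs.

## 5 Discussion

In this paper we showed that the single row of blobs in the laminar model does not depend on the columns being narrow. In a straight, sharply bordered column, a single-peaked interaction spectrum forces the fastest mode to be symmetric and of one sign across the whole width. No matching is needed between the length scales of layer 4C and layer 2/3. Under (H2), the width affects the spacing monotonically and within sharp limits.

This gives a testable consequence. Among animals with similar layer 2/3 circuitry, the reduced model predicts that those with wider OD columns have more closely spaced blobs along each column. A uniform magnification of the cortical map would produce the opposite trend. The analysis also uses nothing specific to V1, so it applies to any isotropic convolution instability confined to a strip whose kernel meets the conditions of section 2.2.

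Some features of the full model lie outside our results. We have not treated curved or branching columns, or strong coupling between columns. The mature blobs of Theorem 3 extend across the whole strip, since their exclusion from OD borders in [1] relies on graded binocular input, which we omitted. Finally, initial noise of finite amplitude may saturate the weights before the fastest mode dominates. Determining how small the noise must be, as a function of column width, would show when additional rows can be frozen into the mature pattern.
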